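# A Pathwise Proof of Symmetry for Geometric Neural Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathieu et al. (2023) showed that a neural diffusion process with an equivariant mean, kernel and score is invariant. They also showed that conditioning respects this symmetry, and they identified the continuous limit of their conditional sampler. We give elementary proofs of all three results. Our tool is the map that subtracts from a path the integral of its drift. This map is explicit and equivariant, and it turns the model into a single Gaussian process, so invariance reduces to checking a mean and a covariance. The same map yields the limit of the sampler from Grönwall's inequality and the strong law of large numbers, with no moment estimate or tightness argument. The convergence holds almost surely under a coupling and, at any positive noise level, for every data distribution.

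## 1 Introduction

Diffusion models generate data by solving a stochastic differential equation (SDE) with a learnt drift (Song et al., 2021). Mathieu et al. (2023), henceforth M23, use them to model random fields on which a group acts. Their main theorem, announced in their abstract and stated as their Prop. 3.2, says that equivariant ingredients produce an invariant generative process. They prove it once for the probability flow ODE, and once for the SDE through a Fokker–Planck result of Yim et al. (2023).

Two further theorems concern conditioning. The first says that the conditional laws of an invariant field are equivariant (M23, Prop. 3.3 and Thm. D.1). The second identifies the diffusion limit of the RePaint corrector (M23, Thm. E.1). Its proof is the longest in the paper and rests on the Stroock–Varadhan limit theorem.

The noise in these equations is additive, so it can be read off from a path by an ordinary integral. We use this observation as follows.

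(a) We prove the main theorem for the SDE and the ODE at once, using no density, flow, matrix square root or stochastic calculus.

(b) We derive the conditional statement from one identity between events.

(c) We prove the RePaint limit path by path, and then remove its Lipschitz hypothesis.

No result of M23 is used. Sec. 4 compares each proof with the shortest earlier argument known to us.

## 2 Background

We write $\|y\|_T=\sup_{t\le T}|y_t|$ and give the space of continuous paths on $[0,T]$ this norm.

**Equivariant ingredients.** A group $G$ acts on a set $\mathcal X$. As in the proof of M23, $\rho:G\to \mathrm O(d)$ is an orthogonal representation. On tuples $x\in\mathcal X^n$ and $y\in\mathbb R^{nd}$, both actions are applied to each entry.

We are given a mean $m$, a kernel $k$ and a Borel score $s_\theta$. The Gram matrix of $k$ at $x$ is $K_x$, and it may be singular. The ingredients are *equivariant* if, for all $g,t,x,y$,

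$$
m(gx)=\rho(g)m(x),\qquad K_{gx}=\rho(g)K_x\rho(g)^\top,\qquad s_\theta(t,gx,\rho(g)y)=\rho(g)s_\theta(t,x,y). \tag{1}
$$

**The generative equation.** Fix a continuous schedule $\beta\ge0$ on $[0,T]$. The model at the inputs $x$ is

$$
\mathrm dY_t=b_x(t,Y_t)\,\mathrm dt+(\lambda\beta_{T-t}K_x)^{1/2}\,\mathrm dB_t,\qquad Y_0\sim \mathrm N(m(x),K_x), \tag{2}
$$

where

$$
b_x(t,y)=\tfrac12\beta_{T-t}\{y-m(x)+(1+\lambda)K_xs_\theta(T-t,x,y)\}.
$$

The choice $\lambda=1$ gives the reverse SDE, and $\lambda=0$ gives the probability flow ODE.

The model is specified through its finite marginals. It is *invariant at time $t$* if $Y_t(gx)$ has the law of $\rho(g)Y_t(x)$ for all $g$ and all tuples $x$. When the marginals come from a random field $f$, this says that $f$ has the same law as $g\cdot f=\rho(g)f(g^{-1}\,\cdot)$.

## 3 Diffusion models as maps on path space

### 3.1 Removing the drift

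For paths along which the drift is integrable, define the *residual map*

$$
\Phi_x(y)_t=y_t-\int_0^t b_x(s,y_s)\,\mathrm ds .
$$

Applied to (2), it leaves the initial value plus the accumulated noise. Together these form one continuous Gaussian process $W$, with

$$
\mathbb E W_t=m(x),\qquad \operatorname{Cov}(W_s,W_t)=\{1+\lambda v(s\wedge t)\}K_x,\qquad v(t)=\int_0^t\beta_{T-u}\,\mathrm du. \tag{3}
$$

Let $\Gamma_x$ be its law. A *solution at $x$* is a continuous process $Y$ on $[0,T]$ such that $W=\Phi_x(Y)$ has law $\Gamma_x$ and, for every $t$, the increments of $W$ after $t$ are independent of $(Y_s)_{s\le t}$. This is the usual notion of weak solution (App. B.2).

The following form of Grönwall's inequality says that residuals control paths. The time lag $\tau$ lets it cover discretised equations too.

**Lemma 3.1 (Stability).** *Let $\Phi(y)_t=y_t-\int_0^t f(s,y_{\tau(s)})\,\mathrm ds$, with $f,\tau$ Borel and $0\le\tau(s)\le s$. Suppose that two continuous paths $y,z$ in the domain of $\Phi$ stay in a set on which $f(s,\cdot)$ is $\ell(s)$-Lipschitz, with $\ell$ integrable. Then*

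$$
\|y-z\|_T\le e^{\int_0^T\ell}\,\|\Phi(y)-\Phi(z)\|_T .
$$

M23 speak of *the* process induced by (2), which presupposes that a solution exists and that its law is unique. Our main theorem assumes nothing more. The next proposition shows that uniqueness is automatic in the usual settings.

**Proposition 3.2 (Law of the model).**

*(i) If $s_\theta(t,x,\cdot)$ is bounded and Lipschitz on each ball, uniformly in $t$, then every solution at $x$ satisfies*

$$
\mathbb P(Y\in A)=\Gamma_x(\Phi_xA)\qquad\text{for every compact set of paths } A. \tag{4}
$$

*In particular, its law is unique.*

*(ii) If $\lambda=1$ and $\beta>0$, the law is also unique whenever $K_xs_\theta(\cdot,x,\cdot)$ is Borel and bounded on bounded sets.*

### 3.2 Invariance of the generative process

**Theorem 3.3 (Invariant neural diffusion process; M23, Prop. 3.2).** *Assume (1). If $Y$ is a solution at $x$, then $\rho(g)Y$ is a solution at $gx$. Hence, whenever (2) determines a law $P_x$ on paths for each $x$,*

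$$
P_{gx}=\rho(g)_\#P_x .
$$

*In particular, the model is invariant at every time $t\in[0,T]$.*

The proof, in App. C.1, consists of two identities for $R=\rho(g)$:

$$
\Phi_{gx}(Ry)=R\,\Phi_x(y),\qquad \Gamma_{gx}=R_\#\Gamma_x. \tag{5}
$$

For a locally Lipschitz network, (4) and (5) give the conclusion in one line:

$$
P_{gx}(RA)=\Gamma_{gx}(\Phi_{gx}RA)=\Gamma_{gx}(R\,\Phi_xA)=\Gamma_x(\Phi_xA)=P_x(A).
$$

The model is thus an equivariant normalising flow on path space, and only its explicit, normalising direction is needed.

**Conditioning.** Here we allow general feature fields. A field $f$ is a section of a vector bundle over $\mathcal X$, and $g$ acts through invertible linear maps $\rho_x(g)$ from the fibre at $x$ to the fibre at $gx$:

$$
(g\cdot f)(gx)=\rho_x(g)f(x).
$$

This includes tensor fields on a manifold under isometries. Fields carry the $\sigma$-algebra generated by evaluations. For a law $\mu$ on fields and a tuple $x$, write $\mu_x$ for the law of $f(x)$. Write $\mu(A\mid x,y)$ for the conditional probability of $A$ given $f(x)=y$.

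**Proposition 3.4 (Equivariant conditionals; M23, Prop. 3.3 and Thm. D.1).** *If $\mu$ is $G$-invariant, then for all $g$, all tuples $x$ and all events $A$,*

$$
\mu(gA\mid gx,\rho_x(g)y)=\mu(A\mid x,y)\qquad\text{for }\mu_x\text{-almost every }y .
$$

*For regular conditional laws, one null set serves all $A$ in any countably generated $\sigma$-algebra, such as that of finitely many target values.*

### 3.3 Conditional sampling

Fix a noise level $t_0\ge0$ and a context $y^c\in\mathbb R^p$. Let $p_{t_0}$ be the density of the noised data on $\mathbb R^d\times\mathbb R^p$. The noised contexts $C_k$ are independent with law $\mathrm N(e^{-t_0}y^c,(1-e^{-2t_0})\mathrm{Id})$. Set

$$
F(z,c)=2\nabla_z\log p_{t_0}(z,c),\qquad \bar F(z)=\mathbb E F(z,C_0).
$$

In the form analysed by M23, the RePaint corrector (Lugmayr et al., 2022) with step $\gamma$ is

$$
X_{k+1}=X_k+(1-e^{-\gamma})F(X_k,C_k)+\sqrt{2(1-e^{-2\gamma})}\,Z_k,\qquad X_0=z_0. \tag{6}
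$$

The $Z_k$ are independent standard Gaussian vectors, independent of the contexts. Let $X^\gamma$ be the piecewise linear path that equals $X_k$ at time $k\gamma$. The candidate limit is

$$
X_t=z_0+\int_0^t\bar F(X_s)\,\mathrm ds+2B_t. \tag{7}
$$

**Assumption 1.** *$\nabla\log p_{t_0}$ is $L$-Lipschitz.*

Under this assumption $\bar F$ is well defined and Lipschitz, so (7) has a unique solution.

We couple all step sizes as follows. Use one sequence $(C_k)$, take the Brownian motion $B$ independent of it, and put $Z_k=\gamma^{-1/2}(B_{(k+1)\gamma}-B_{k\gamma})$. This does not change the law of any $X^\gamma$.

**Theorem 3.5 (Limit of RePaint; cf. M23, Thm. E.1).** *Under Assumption 1, almost surely, $\|X^\gamma-X\|_T\to0$ as $\gamma\to0$ for every $T$. In particular, $X^\gamma\to X$ in law on $\mathrm C([0,\infty),\mathbb R^d)$.*

The proof, in App. D.1, applies the residual map of the chain to the limit path. That path is fixed and continuous, so the law of large numbers applies along it. Lemma 3.1 does the rest, and no a priori bound on the chain is needed. The argument also localises easily.

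**Proposition 3.6 (Arbitrary data).** *Let $t_0>0$, and let $p_{t_0}$ be the density of $e^{-t_0}\xi+(1-e^{-2t_0})^{1/2}Z$, where $\xi$ has any law and $Z$ is an independent standard Gaussian vector. Then (7) has a unique global solution, and the conclusion of Theorem 3.5 holds without Assumption 1.*

## 4 Related work

**Symmetric generative models.** Equivariant flows and equivariant Markov kernels preserve invariant laws (Köhler et al., 2020; Xu et al., 2022). Yim et al. (2023) treat diffusions on Lie groups, and Lu et al. (2025) characterise the drifts that preserve invariance.

The shortest earlier argument we know is the classical one for symmetries of SDEs (see De Vecchi et al., 2016). Applied to (2), it shows that $K_x^{1/2}$ is equivariant, recognises $\rho(g)B$ as a Brownian motion, transforms the initial law and the equation, and invokes a uniqueness theorem. Our proof keeps its idea of transporting solutions. The steps concerning the square root, the Brownian motion and the initial law become the single check of (3). For locally Lipschitz scores, formula (4) also replaces the uniqueness theorem.

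**Equivariant conditioning.** Holderrieth et al. (2021) prove Proposition 3.4 for Euclidean fields with densities. That joint invariance gives equivariant conditionals is a standard fact (see Bloem-Reddy and Teh, 2020). We claim no novelty here and include the proof for completeness.

**Limits of randomised Langevin schemes.** M23 compute truncated moments of the increments and apply Stroock and Varadhan (1979, Thm. 11.2.3). Since (6) is a stochastic gradient Langevin scheme, there are closer alternatives.

- Teh et al. (2016) obtain a weak diffusion limit through the continuity of the Itô map, of which $\Phi$ is the inverse.
- Jin et al. (2024) are closest to our proof. For a diffusion with switching drift, they evaluate the fluctuation along the limit path, freeze that path on blocks and apply Grönwall's inequality. They use three mean-square lemmas, on moments, increments and ergodic averages, and obtain a rate at fixed times.
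- Majka et al. (2026) prove strong order $1/2$ for dissipative finite-sum drifts.

We give up rates and need none of these estimates. Approximating the slow path by step functions is the classical device of averaging theory (Freidlin and Wentzell, 2012, Ch. 7).

## 5 Discussion

The residual map gives both the symmetry of the model and the limit of its sampler. For the symmetry, it removes the Fokker–Planck equation and merges the two proofs of M23. The gain over the classical transport argument is smaller, since that argument is already short. For the sampler, it removes the limit theorem and the moment computations while strengthening the conclusion.

The method has two limitations. It requires additive noise, which covers the two equations treated above but not manifold-valued outputs. It also gives no rate of convergence in Theorem 3.5.

## References

- B. Bloem-Reddy and Y. W. Teh. Probabilistic symmetries and invariant neural networks. *JMLR* 21, 2020.
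- F. C. De Vecchi, P. Morando and S. Ugolini. Symmetries of stochastic differential equations: a geometric approach. *J. Math. Phys.* 57, 2016.
- M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.
- S. Ghosh, N. Ignatiadis, F. Koehler and A. Lee. Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123, 2025.
- P. Holderrieth, M. Hutchinson and Y. W. Teh. Equivariant learning of stochastic fields: Gaussian processes and steerable conditional neural processes. *ICML*, 2021.
- W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37, 2009.
- K. Jin, C. Liu and J. Latz. Subsampling error in stochastic gradient Langevin diffusions. *AISTATS*, 2024.
- I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.
- J. Köhler, L. Klein and F. Noé. Equivariant flows: exact likelihood generative learning for symmetric densities. *ICML*, 2020.
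- H. Lu, S. Szabados and Y. Yu. Diffusion models under group transformations. *AISTATS*, 2025.
- A. Lugmayr et al. RePaint: inpainting using denoising diffusion probabilistic models. *CVPR*, 2022.
- M. B. Majka, T. Nagapetyan, Ł. Szpruch, Y. Wu and D. Zhuang. On the computational cost of stochastic gradient Langevin dynamics. arXiv:2609.17750, 2026.
- E. Mathieu, V. Dutordoir, M. J. Hutchinson, V. De Bortoli, Y. W. Teh and R. E. Turner. Geometric neural diffusion processes. arXiv:2307.05431, 2023.
- Y. Song et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.
- Y. W. Teh, A. H. Thiéry and S. J. Vollmer. Consistency and fluctuations for stochastic gradient Langevin dynamics. *JMLR* 17, 2016.
- M. Xu et al. GeoDiff: a geometric diffusion model for molecular conformation generation. *ICLR*, 2022.
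- J. Yim et al. SE(3) diffusion model with application to protein backbone generation. *ICML*, 2023.

# Supplementary material

## A Organisation of appendices

App. B treats the residual map, App. C the symmetry results and App. D the sampler. The proof of the main theorem is App. C.1, and it depends on no other result. Theorem 3.5 needs only Apps. B.1 and D.1.

## B The residual map

### B.1 Proof of Lemma 3.1

The continuous function $u(t)=\|y-z\|_t$ satisfies

$$
u(t)\le\|\Phi(y)-\Phi(z)\|_T+\int_0^t\ell(s)u(s)\,\mathrm ds,
$$

because $\tau(s)\le s$. Grönwall's inequality gives the claim. ∎

### B.2 Agreement with the usual weak solutions

A weak solution of (2) is a solution in our sense, because its residual is $Y_0$ plus an independent Wiener integral with a deterministic integrand.

For the converse, let $\sigma_t=(\lambda\beta_{T-t}K_x)^{1/2}$, with pseudo-inverse $\sigma_t^+$. Take an independent Brownian motion $B'$ and define, by Wiener integrals,

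$$
B_t=\int_0^t\sigma_u^+\,\mathrm dW_u+\int_0^t(\mathrm{Id}-\sigma_u^+\sigma_u)\,\mathrm dB'_u .
$$

The increments of $B$ are centred Gaussian, with covariance $(t-s)\mathrm{Id}$ over $[s,t]$, and they are independent of the past of $(Y,B')$. So $B$ is a Brownian motion for that filtration. The difference $W_t-W_0-\int_0^t\sigma_u\,\mathrm dB_u$ has mean and variance zero, so (2) holds.

### B.3 Proof of Proposition 3.2

(i) The map $\Phi_x$ is Lipschitz on bounded sets of paths, and hence continuous. Any two continuous paths lie in a common ball, so $\Phi_x$ is injective by Lemma 3.1.

For compact $A$, the set $\Phi_xA$ is therefore compact, and $\{Y\in A\}=\{\Phi_x(Y)\in\Phi_xA\}$. This is (4). A Borel probability measure on a separable Banach space is determined by its values on compact sets.

(ii) We use a standard consequence of Girsanov's theorem (Karatzas and Shreve, 1991, Ch. 5, Prop. 3.10). Two weak solutions of $\mathrm dU_r=h(r,U_r)\,\mathrm dr+\mathrm dB_r$ on a finite interval have the same law if they have the same initial law and both satisfy $\int|h(r,U_r)|^2\mathrm dr<\infty$ almost surely.

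Drop $x$ from the notation, and let $\Pi$ be the orthogonal projection onto $\ker K$. By (3), $\Pi(W-m)=0$. Therefore

$$
\Pi(Y_t-m)=\tfrac12\int_0^t\beta_{T-s}\Pi(Y_s-m)\,\mathrm ds,
$$

which forces $\Pi(Y-m)=0$.

On the range of $K$, put $U_r=K^{-1/2}(Y_{v^{-1}(r)}-m)$ for $r\in[0,v(T)]$. This process starts from a standard Gaussian vector and solves an equation of the above form, with

$$
h(r,u)=\tfrac12u+K^{1/2}s_\theta(T-v^{-1}(r),m+K^{1/2}u).
$$

The function $h$ is bounded on bounded sets and $U$ is continuous, so the cited result applies. The law of $U$ determines that of $Y$. ∎

## C Invariance and conditioning

### C.1 Proof of Theorem 3.3

Write $R=\rho(g)$. By (1) and $R^\top R=\mathrm{Id}$,

$$
K_{gx}\,s_\theta(t,gx,Ry)=RK_xR^\top R\,s_\theta(t,x,y)=RK_x\,s_\theta(t,x,y).
$$

Since also $m(gx)=Rm(x)$, we get $b_{gx}(t,Ry)=Rb_x(t,y)$. Integrating in time gives $\Phi_{gx}(Ry)=R\Phi_x(y)$.

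If $W\sim\Gamma_x$, then $RW$ is a continuous Gaussian process. Its mean is $Rm(x)=m(gx)$, and its covariance is

$$
\{1+\lambda v(s\wedge t)\}RK_xR^\top=\{1+\lambda v(s\wedge t)\}K_{gx}.
$$

So $RW\sim\Gamma_{gx}$, which completes the proof of (5).

Now let $Y$ be a solution at $x$ with residual $W$. At $gx$, the process $RY$ has residual $RW\sim\Gamma_{gx}$. Multiplication by a fixed matrix preserves the required independence. Hence $RY$ is a solution at $gx$, and $P_{gx}=R_\#P_x$. ∎

### C.2 Proof of Proposition 3.4

Write $R=\rho_x(g)$. For every Borel set $D$ of context values,

$$
g\big(A\cap\{f(x)\in D\}\big)=gA\cap\{f(gx)\in RD\}.
$$

By invariance, the two events $A\cap\{f(x)\in D\}$ and $gA\cap\{f(gx)\in RD\}$ have the same probability. Taking $A$ to be the whole space shows that $\mu_{gx}=R_\#\mu_x$. For general $A$ we then obtain

$$
\int_D\mu(A\mid x,y)\,\mu_x(\mathrm dy)=\int_{RD}\mu(gA\mid gx,y')\,\mu_{gx}(\mathrm dy')=\int_D\mu(gA\mid gx,Ry)\,\mu_x(\mathrm dy).
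$$

As $D$ is arbitrary, the integrands agree almost everywhere. For the last assertion, apply this to each member of a countable generating $\pi$-system. ∎

**Remark.** The hypothesis is invariance of the whole field, as in Prop. 3.3 of M23. The hypothesis displayed in their Thm. D.1 must be read in this sense, because invariance of one-point marginals is not enough.

For example, let $f(x)=U\cos x^2+V\sin x^2$ on $\mathbb R$, with $U,V$ independent standard Gaussians. Every $f(x)$ is standard Gaussian. However, $\mathbb E[f(x)\mid f(x')]=f(x')\cos(x^2-x'^2)$, and this coefficient is not translation invariant.

## D The limit of RePaint

### D.1 Proof of Theorem 3.5

For a bounded Borel path $y$, put

$$
I_\gamma(y)_t=\int_0^tF(y_s,C_{\lfloor s/\gamma\rfloor})\,\mathrm ds,\qquad I(y)_t=\int_0^t\bar F(y_s)\,\mathrm ds .
$$

By Assumption 1, both maps are $2LT$-Lipschitz for $\|\cdot\|_T$, and each $F(q,C_0)$ is integrable. By the strong law of large numbers, almost surely,

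$$
S_j(q):=\sum_{k<j}\{F(q,C_k)-\bar F(q)\}=o(j)\qquad\text{for every }q\in\mathbb Q^d .
$$

Fix such an outcome and a horizon $T$. The rest of the proof is deterministic.

**Lemma D.1 (Averaging).** *If $y$ is continuous and $y^\gamma\to y$ uniformly on $[0,T]$, then $I_\gamma(y^\gamma)\to I(y)$ uniformly on $[0,T]$.*

*Proof.* For a constant path $q\in\mathbb Q^d$, the path $I_\gamma(q)-I(q)$ linearly interpolates the values $\gamma S_j(q)$. Its norm is at most $\gamma\max_{j\le\lceil T/\gamma\rceil}|S_j(q)|$, which tends to zero.

Let $w$ be a step function with finitely many steps and rational values. Splitting the integrals at its jumps gives $I_\gamma(w)\to I(w)$. The Lipschitz bounds then yield

$$
\limsup_{\gamma\to0}\|I_\gamma(y^\gamma)-I(y)\|_T\le4LT\,\|y-w\|_T .
$$

Since $y$ is continuous, the right-hand side can be made arbitrarily small. ∎

Set

$$
\tau_\gamma(s)=\gamma\lfloor s/\gamma\rfloor,\qquad a_\gamma=\frac{1-e^{-\gamma}}{\gamma},\qquad \kappa_\gamma=\sqrt{\frac{2(1-e^{-2\gamma})}{\gamma}} .
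$$

Then $0<a_\gamma\le1$, $a_\gamma\to1$ and $\kappa_\gamma\to2$. The residual map of the chain is

$$
\Phi_\gamma(y)=y-a_\gamma I_\gamma(y\circ\tau_\gamma).
$$

Let $B^\gamma$ be the linear interpolation of $B$ on the grid $\gamma\mathbb N$. We claim that, uniformly on $[0,T]$,

$$
\Phi_\gamma(X^\gamma)=z_0+\kappa_\gamma B^\gamma\longrightarrow z_0+2B,\qquad \Phi_\gamma(X)\longrightarrow X-I(X)=z_0+2B. \tag{8}
$$

The first equality holds on the grid by (6), and both of its sides are linear between grid points. The first limit follows from the continuity of $B$. The second limit is Lemma D.1 with $y^\gamma=X\circ\tau_\gamma$, and the last equality is (7).

Lemma 3.1, with $\ell=2L$, now gives

$$
\|X^\gamma-X\|_T\le e^{2LT}\,\|\Phi_\gamma(X^\gamma)-\Phi_\gamma(X)\|_T\longrightarrow0 .\qquad ∎
$$

### D.2 Proof of Proposition 3.6

**Growth of the score.** We use a known application of Jensen's inequality (cf. Jiang and Zhang, 2009; Ghosh et al., 2025). Let $\sigma^2=1-e^{-2t_0}$, and let $\nu$ be the law of $e^{-t_0}\xi$. For $w\in\mathbb R^{d+p}$, put

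$$
Q(w)=\int e^{-|u-w|^2/2\sigma^2}\nu(\mathrm du),\qquad \nu_w(\mathrm du)=\frac{e^{-|u-w|^2/2\sigma^2}}{Q(w)}\,\nu(\mathrm du).
$$

The density $p_{t_0}$ is proportional to $Q$. Differentiating under the integral gives

$$
\nabla\log p_{t_0}(w)=\sigma^{-2}\!\int(u-w)\,\nu_w(\mathrm du),\qquad \nabla^2\log p_{t_0}(w)=\sigma^{-4}\operatorname{Cov}(\nu_w)-\sigma^{-2}\mathrm{Id}.
$$

Choose $M$ with $\nu(|u|\le M)\ge1/2$. By Jensen's inequality,

$$
\exp\Big(\frac1{2\sigma^2}\int|u-w|^2\,\nu_w(\mathrm du)\Big)\le\frac1{Q(w)}\le2\exp\Big(\frac{(|w|+M)^2}{2\sigma^2}\Big).
$$

So the score grows at most linearly, and its derivative at most quadratically.

Consequently, each $F(q,C_0)$ is integrable. On the ball of radius $r$, the map $F(\cdot,c)$ is Lipschitz with constant $\ell_r(c)=\kappa(1+r^2+|c|^2)$, for some fixed $\kappa$. Hence $\bar F$ is locally Lipschitz with linear growth, and (7) has a unique global solution.

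**Localisation.** Restrict the outcome fixed in App. D.1 so that the strong law also holds for $|C_k|^2$. Choose $r>\|X\|_T+1$. Then

$$
\int_0^T\ell_r(C_{\lfloor s/\gamma\rfloor})\,\mathrm ds\longrightarrow\Lambda:=T\,\mathbb E\,\ell_r(C_0)<\infty .
$$

On paths in the ball of radius $r$, the map $I$ is $\Lambda$-Lipschitz, and $I_\gamma$ is $(\Lambda+1)$-Lipschitz for small $\gamma$. The proof of Lemma D.1 therefore applies to $y=X$, with step functions $w$ in this ball. So (8) still holds, and

$$
\varepsilon_\gamma:=\|\Phi_\gamma(X^\gamma)-\Phi_\gamma(X)\|_T\to0 .
$$

Let $T_\gamma$ be the first time in $[0,T]$ at which $|X^\gamma-X|=1$, or $T$ if there is none. Both paths stay in the ball up to $T_\gamma$. For small $\gamma$, Lemma 3.1 on $[0,T_\gamma]$ gives

$$
\|X^\gamma-X\|_{T_\gamma}\le e^{\Lambda+1}\varepsilon_\gamma<1 .
$$

Hence $T_\gamma=T$ for small $\gamma$, and $\|X^\gamma-X\|_T\to0$. ∎
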